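# A Randomized Gauss-type Proximal Point Method and the Optimal Stability Modulus for Metrically Regular Mappings with Finite-Dimensional Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stably a solution of $y\in T(x)$ can be chosen as a function of $y$, where $T$ is a metrically regular mapping with locally closed graph from a Banach space to a finite-dimensional space. A deterministic choice may have to be discontinuous. We give a randomized Gauss-type proximal point method which, for sufficiently small Lipschitz proximal terms, converges locally at a linear rate. When $y$ moves by $t$, its limit moves by $O(t\log(1/t))$ in expectation. Our main result is that this order is optimal. There is a globally metrically regular $T:\ell_2\rightrightarrows\mathbb R^2$ for which no method does better, even on average over $y$, and even if only the laws of its outputs are compared. For single-valued Lipschitz equations on Hilbert space, the logarithm is still necessary in the worst case, but it disappears on average over $y$. An example in finite dimensions also rules out Lipschitz stability in expectation. The exact order in a fixed finite dimension is left open.

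**Keywords:** *Set-valued mappings; metric regularity; proximal point method; random selections; uniform stability.*

**2020 Mathematics Subject Classification:** *47H04, 49J53, 54C65, 65K10.*

## 1 Introduction

Let $X$ be a real Banach space, $Y$ a real normed space of finite dimension $m$, and $T:X\rightrightarrows Y$ a mapping with locally closed graph. We consider the generalized equation

$$y\in T(x), \tag{1.1}$$

with the parameter $y$ near a point $\bar y\in T(\bar x)$.

The proximal point algorithm, analyzed for monotone mappings by Rockafellar [2], was extended to metrically regular mappings by Aragón Artacho, Dontchev and Geoffroy [3]. Given Lipschitz functions $g_k:X\to Y$ with $g_k(0)=0$, its steps are taken from the sets

$$\mathcal D^k(x,y):=\{d\in X:\ y\in g_k(d)+T(x+d)\}.$$

Aragón Artacho and Geoffroy [4] obtained convergent sequences uniformly in $y$. Rashid, Wang and Li [5] used the Gauss-type rule, which takes a step of nearly least norm. With this rule, Alom, Rashid and Dey [1] studied the convergence of every generated sequence, uniformly in $y$, with the aim of a method that is stable under perturbations.

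These results show that convergence survives a perturbation of $y$. They do not show that the computed solution changes little. Aragón Artacho and Gaydu [6] compare proximal sequences for different parameters, but there the second sequence is chosen with knowledge of the first. Two separate runs may approach different solutions.

No deterministic rule avoids this. The map $x\mapsto x^2/|x|$ on $\mathbb C$, with value $0$ at $0$, is Lipschitz and metrically regular, yet it has no continuous right inverse near $0$. Continuous selections are available for linear surjections [7], and more generally when the inverse has locally closed convex values [8]. Without convexity, it is natural to allow randomization, as in the study of Lipschitz continuous algorithms [9]. We therefore propose the following method.

---

**Algorithm 1** (Randomized Gauss-type proximal point algorithm)

**Step 0.** Choose $x_0\in X$, $\eta>1$, $\delta>0$ and $\theta\in(0,1)$. Put $r_k:=\delta\theta^k$. Fix Borel maps $\pi_k:Y\to Y$ with countable range and $\|\pi_k(z)-z\|\le r_k$, such as roundings to lattices. Draw independent points $\xi_1,\xi_2,\dots$ uniformly from $\mathbb B_{2\delta}(\bar y)$. Put $k:=0$.

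**Step 1.** Put $y_k:=\pi_k(\xi_i)$, where $i$ is the first index with $\|\xi_i-y\|\le r_k$.

**Step 2.** By any fixed rule depending only on $y_0,\dots,y_k$, choose $d_k\in\mathcal D^k(x_k,y_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,\mathcal D^k(x_k,y_k))$.

**Step 3.** Put $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 1.

---

The same points $\xi_i$ are used for all $y$. We prove the following.

(i) Under metric regularity, and for small enough Lipschitz constants of the $g_k$, the limit of Algorithm 1 has modulus of continuity $O(t\log(1/t))$ in expectation near $\bar y$ (Theorem 3.1).

(ii) For $X=\ell_2$ and $m=2$, no method improves this order (Theorem 3.2).

(iii) The worst-case lower bound persists for a single-valued Lipschitz map from $\ell_2$ to $\mathbb R^6$ (Corollary 3.1). However, every Lipschitz metrically regular map from a Hilbert space to $\mathbb R^m$ has a local right inverse of bounded variation (Theorem 3.3).

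The rounding in Step 1 is the random partition of Charikar et al. [11]. Using such partitions at all scales is an idea from metric geometry [10][12]. The main difficulty lies in (ii). A natural candidate for a hard example is the tree of all paths in $Y$, mapped to their endpoints. Such quotients of trees were studied in [13], and grids have a logarithmic obstruction to approximation by trees [14]. But embedding a binary tree of depth $1/t$ in Hilbert space costs a factor of order $\sqrt{\log(1/t)}$ [15], which would lose half of the exponent. We instead record only the bends of a path. Their sizes obey a square-sum estimate of the type introduced by Jones [16], and they suffice to force the full logarithm. To our knowledge, the optimal modulus has not been determined before.

Section 2 collects the tools. Section 3 contains the stability analysis, Section 4 a finite-dimensional example, and Section 5 the conclusions.

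## 2 Notations and Preliminary Results

The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$. We write $|\cdot|$ for the Euclidean norm in finite dimensions and for Lebesgue measure, and $\log_+:=\max\{\log,0\}$. The graph and the inverse of $T$ are $\operatorname{gph}T$ and $T^{-1}$.

**Definition 2.1.** *The mapping $T$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}T$ with constant $\kappa$ if, for some $a,b>0$,*

$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\operatorname{dist}(y,T(x))\quad\text{for all }(x,y)\in\mathbb B_a(\bar x)\times\mathbb B_b(\bar y). \tag{2.1}$$

*It is globally metrically regular if this holds on $X\times Y$.*

**Definition 2.2.** *A random selection of $T^{-1}$ on $U\subseteq Y$ is a family of random points $x(y)\in T^{-1}(y)$, $y\in U$, on a common probability space.*

For Borel probability measures on a separable Banach space, $W_1(\mu,\mu')$ is the infimum of $\mathbb E\|x-x'\|$ over all couplings of $\mu$ and $\mu'$. Thus a lower bound on $W_1$ applies however the randomness of two runs is coupled.

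The first lemma is the usual Lyusternik–Graves iteration [21], with the neighborhoods made explicit.

**Lemma 2.1.** *Suppose that (2.1) holds with a constant smaller than $\kappa$, and that $\operatorname{gph}T\cap(\mathbb B_a(\bar x)\times\mathbb B_b(\bar y))$ is closed. Let $g$ be $\lambda$-Lipschitz on $\mathbb B_a(0)$, with $g(0)=0$ and $\kappa\lambda<1$. Put $M:=\kappa/(1-\kappa\lambda)$. If $v\in T(x)$ and*

$$\|z-v\|\le\varepsilon,\qquad \|x-\bar x\|+M\varepsilon\le a,\qquad \|z-\bar y\|+\lambda M\varepsilon\le b,$$

*then $z\in g(d)+T(x+d)$ for some $d$ with $\|d\|\le M\varepsilon$.*

*Proof.* Put $u_0:=x$ and $z_{-1}:=v$. Given $u_i$, put $z_i:=z-g(u_i-x)$ and choose $u_{i+1}\in T^{-1}(z_i)$ with $\|u_{i+1}-u_i\|\le\kappa\|z_i-z_{i-1}\|$. By induction, $\|u_{i+1}-u_i\|\le\kappa(\kappa\lambda)^i\varepsilon$, so all the points stay in the given balls. The sequence $(u_i)$ converges to some $u$, and closedness shows that $d:=u-x$ works. □

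Put $c_Y:=\sqrt m$ if $Y$ is Euclidean, and $c_Y:=m$ otherwise. The next estimate is standard; see [11].

**Lemma 2.2.** *Let Step 1 produce $y_k$ and $y_k'$ from $y,y'\in\mathbb B_\delta(\bar y)$. Then $\|y_k-y\|\le2r_k$ and*

$$\mathbb P(y_k\ne y_k')\le c_Y\|y-y'\|/r_k.$$

*Proof.* The first claim is immediate. Put $t:=\|y-y'\|$, $B:=\mathbb B_{r_k}(y)$ and $B':=\mathbb B_{r_k}(y')$. We may assume $t<r_k$. The outputs agree if the first $\xi_i$ in $B\cup B'$ lies in $B\cap B'$. So they differ with probability at most $2|B\setminus B'|/|B|$. Since $B\cap B'$ contains a ball of radius $r_k-t/2$, this is at most $mt/r_k$.

In the Euclidean case, let $\omega_m$ be the volume of the unit ball. Then $|B\setminus B'|\le t\omega_{m-1}r_k^{m-1}$ and $2\omega_{m-1}/\omega_m\le\sqrt m$. □

The following two published results are used only in Theorem 3.3.

**Lemma 2.3** (Bates, Johnson, Lindenstrauss, Preiss and Schechtman [18]). *For $\varepsilon>0$ and $m\ge1$ there is $c>0$ with the following property. If $f$ is a 1-Lipschitz map from a ball of radius $R$ in a Hilbert space to $\mathbb R^m$, then on some sub-ball of radius $r\ge cR$ it is within $\varepsilon r$ of an affine map.*

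**Lemma 2.4** (Jones [19]). *Let $F$ be a 1-Lipschitz map from the unit ball of $\mathbb R^m$ to $\mathbb R^m$ whose image has measure at least $\alpha>0$. There are $c=c(\alpha,m)>0$ and a compact set $E$ such that $|F(E)|\ge c$ and $|F(u)-F(v)|\ge c|u-v|$ on $E$.*

## 3 Uniform Stability Analysis

### 3.1 Convergence and stability of Algorithm 1

**Theorem 3.1.** *Let $T$ have locally closed graph at $(\bar x,\bar y)$ and be metrically regular there with a constant smaller than $\kappa$. Let the $g_k$ be $\lambda$-Lipschitz on a common neighborhood of $0$, with $g_k(0)=0$. Suppose that $\eta>1$ and $(1+\eta)\kappa\lambda<1$, and put*

$$M:=\frac{\kappa}{1-\kappa\lambda},\qquad q:=\eta\lambda M<1,\qquad\theta:=\frac{1+q}2,\qquad C_0:=\frac{16\eta M}{(1-q)^2}.$$

*There are $a,\delta>0$ such that the following hold for every $x_0\in\mathbb B_{a/2}(\bar x)$ with $T(x_0)\cap\mathbb B_\delta(\bar y)\neq\emptyset$, and every rule in Step 2.*

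(a) *Almost surely, for all $y\in\mathbb B_\delta(\bar y)$, Algorithm 1 is well defined and converges to a solution $x(y)$ of (1.1), with $\|x_k-x(y)\|\le C_0\delta\theta^k$.*

(b) *For all $y,y'\in\mathbb B_\delta(\bar y)$ with $t:=\|y-y'\|>0$,*

$$\mathbb E\|x(y)-x(y')\|\le\frac{4C_0c_Y}{1-q}\;t\Big(2+\log_+\frac\delta t\Big).$$

*Proof.* Choose $a,b$ as in Lemma 2.1. Put $E:=8/(1-q)$, and take $\delta$ with $C_0\delta\le a/2$ and $(3+E)\delta\le b$. Almost surely the $\xi_i$ are dense in $\mathbb B_{2\delta}(\bar y)$, so Step 1 is defined for all $y$.

Take $v_0\in T(x_0)\cap\mathbb B_\delta(\bar y)$, and put $v_{k+1}:=y_k-g_k(d_k)\in T(x_{k+1})$. We show by induction that

$$\|y_k-v_k\|\le Er_k,\qquad\|d_k\|\le\eta MEr_k. \tag{3.1}$$

Initially $\|y_0-v_0\|\le4\delta\le Er_0$. Assume the first inequality at $k$ and the second at all earlier indices. Since $\sum_j\eta MEr_j=C_0\delta$ and $\|y_k-\bar y\|\le3\delta$, Lemma 2.1 gives $\operatorname{dist}(0,\mathcal D^k(x_k,y_k))\le MEr_k$. If this distance is zero, local closedness allows $d_k=0$. Otherwise a step exists because $\eta>1$. Every permitted step satisfies the second inequality, and

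$$\|y_{k+1}-v_{k+1}\|\le4r_k+qEr_k=Er_{k+1}.$$

This proves (3.1). Summing the steps and using local closedness gives (a).

The iterates take countably many values and are measurable, so $x(y)$ is measurable. If $k$ is the first index with $y_k\ne y_k'$, the two runs have the same $x_k$. By (a), their limits then differ by at most $2C_0r_k$. Lemma 2.2 yields

$$\mathbb E\|x(y)-x(y')\|\le2C_0c_Y\sum_{k\ge0}\min\{r_k,t\}\le\frac{2C_0c_Y}{1-\theta}\,t\Big(2+\log_+\frac\delta t\Big).\qquad\square$$

### 3.2 The logarithm is necessary in Hilbert space

In this subsection $c$ and $C$ denote positive absolute constants, which may change from line to line. Put

$$L:=1000,\qquad K:=10L,\qquad\mathcal R:=\{1,\tfrac12,\tfrac14,\dots\}.$$

A *path* is a polygonal curve $\gamma:[0,|\gamma|]\to\mathbb R^2$ with rational vertices, parametrized by arclength, whose first segment goes from $(0,0)$ to $(K+2L,0)$. Its endpoint is $e(\gamma)$.

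For $r\in\mathcal R$, the *$r$-ticks* of $\gamma$ are the times

$$\sigma_0:=0,\qquad\sigma_{i+1}:=\min\{\tau>\sigma_i:\ |\gamma(\tau)-\gamma(\sigma_i)|=r\},$$

as long as they exist. Consecutive ticks are at least $r$ apart in time.

For $i\ge K$ we call $w:=(r,\gamma|_{[0,\sigma_i]})$ a *mark* of $\gamma$, of *level* $r(w):=r$. Thus $w$ is a mark of another path exactly when that path agrees with $\gamma$ up to time $\sigma_i$. We write

$$\sigma(w):=\sigma_i,\qquad\sigma^-(w):=\sigma_{i-1},\qquad p(w):=\gamma(\sigma_i),\qquad I_w:=[\sigma_{i-K},\sigma_i].$$

We call $I_w$ the *window* of $w$, and denote by $\ell(w)$ the line through $\gamma(\sigma_{i-1})$ and $\gamma(\sigma_i)$. The set $\mathcal W$ of all marks of all paths is countable.

The deviation of a curve $\zeta$ from its chord on $I=[s,s']$ is

$$\operatorname{dev}(\zeta,I):=\inf_h\max_{\tau\in I}\big|\zeta(\tau)-(1-h(\tau))\zeta(s)-h(\tau)\zeta(s')\big|,$$

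where $h$ ranges over the continuous nondecreasing maps of $I$ onto $[0,1]$. Changing $\zeta$ uniformly by $\varepsilon$ changes this number by at most $2\varepsilon$. Moreover,

$$\operatorname{length}(\zeta|_I)^2\ge|\zeta(s')-\zeta(s)|^2+4\operatorname{dev}(\zeta,I)^2. \tag{3.2}$$

To see this, take $h$ to be normalized arclength in the identity

$$|z-(1-h)u-hv|^2=(1-h)|z-u|^2+h|z-v|^2-h(1-h)|u-v|^2.$$

The *amplitude* of a mark is $a(w):=\operatorname{dev}(\gamma,I_w)$ if $r(w)<1$, and $a(w):=1$ if $r(w)=1$. Always $a(w)\le2Kr(w)$. We first prove the version of Jones's estimate [16] that we need.

**Lemma 3.1.** *For every path $\gamma$ and closed interval $J\subseteq[0,|\gamma|]$,*

$$\sum\frac{a(w)^2}{r(w)}\le C|J|,$$

*where the sum is over the marks of $\gamma$ with $r(w)<1$ and $I_w\subseteq J$.*

*Proof.* Let $\mathcal L(\varepsilon)$ be the infimum of the lengths of curves on $J$ that are uniformly within $\varepsilon$ of $\gamma$. This function is nonincreasing, with values in $[0,|J|]$. For $\alpha\in2^{\mathbb Z}$, let $\mathcal W_\alpha$ be the finite set of marks in the sum with $\alpha\le a(w)<2\alpha$.

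Go through $\mathcal W_\alpha$ in order of increasing level, and select a mark if its window is disjoint from those already selected. If $r'\ge2r$, there is at most one $r'$-tick between consecutive $r$-ticks. Hence a window of level $r$ meets at most $2K+1$ windows of each level $r'\ge r$. It follows that

$$\sum_{w\in\mathcal W_\alpha}\frac1{r(w)}\le C\sum_{w\text{ selected}}\frac1{r(w)}.$$

Let $\zeta$ be a rectifiable curve within $\alpha/4$ of $\gamma$. On a selected window its deviation lies in $[\alpha/2,5\alpha/2)$, and its chord has length at most $2Kr(w)$. On each such window, replace $\zeta$ by its chord, parametrized so that the new curve is within $4\alpha$ of $\gamma$. By (3.2), each replacement saves length at least $\alpha^2/(6Kr(w))$. Therefore

$$\sum_{w\in\mathcal W_\alpha}\frac{a(w)^2}{r(w)}\le C\big(\mathcal L(\alpha/4)-\mathcal L(4\alpha)\big).$$

The sum over $\alpha$ telescopes. □

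We now give each mark its own coordinate in Hilbert space. After a path passes a mark, that coordinate rises to the amplitude of the mark. Finer levels have priority, which keeps the total speed bounded.

**Lemma 3.2.** *There are an absolute constant $\Lambda$ and a map $\Phi$ from paths to $\ell_2(\mathcal W)$ such that:*

(a) *if $\gamma'$ extends $\gamma$, then $\|\Phi(\gamma')-\Phi(\gamma)\|\le\Lambda(|\gamma'|-|\gamma|)$;*

(b) *if $w$ is a mark of $\gamma$ but not of $\gamma'$, and $|e(\gamma)-p(w)|\ge r(w)$, then $\|\Phi(\gamma)-\Phi(\gamma')\|\ge a(w)$.*

*Proof.* Fix $\gamma$. Put $v_r(\tau):=a(w)/r$ if $\tau\in[\sigma(w),\sigma(w)+r)$ for a mark $w$ of $\gamma$ of level $r$, and $v_r(\tau):=0$ otherwise. For fixed $r$ these intervals are disjoint. Put

$$V_r(\tau):=\sum_{r'\in\mathcal R,\ r'\le r}v_{r'}(\tau)^2.$$

These quantities depend only on $\gamma|_{[0,\tau]}$.

We claim that there is an absolute constant $B$ such that

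$$\int_JV_r\le Br/2\quad\text{for every interval }J\subseteq[0,|\gamma|]\text{ of length }r. \tag{3.3}$$

Level $1$ contributes at most $|J|$. A mark of level $r'<1$ contributes at most $a(w)^2/r'$, so Lemma 3.1 covers the marks with windows in $J$. At each level $r'\le r$, at most $K+1$ other marks contribute, each at most $4K^2r'$. Summing over $r'$ proves (3.3).

For a mark $w$ of $\gamma$, with $r=r(w)$ and $\sigma=\sigma(w)$, define

$$\Phi_w(\gamma):=a(w)\min\Big\{1,\ \frac2r\big|\{\tau\in[\sigma,\sigma+r]:\ \tau\le|\gamma|,\ V_r(\tau)\le B\}\big|\Big\}.$$

All other coordinates are zero.

As the path is traversed, at most one coordinate of each level is changing at time $\tau$. Its speed is at most $2v_r(\tau)$, and is zero unless $V_r(\tau)\le B$. Since $V_r(\tau)$ is nondecreasing in $r$, the squared speeds sum to at most $4B$. Integration gives $\Phi(\gamma)\in\ell_2(\mathcal W)$ and (a), with $\Lambda=2\sqrt B$.

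In (b) we have $|\gamma|\ge\sigma+r$. By (3.3), $V_r\le B$ on at least half of $[\sigma,\sigma+r]$. Hence $\Phi_w(\gamma)=a(w)$, whereas $\Phi_w(\gamma')=0$. □

We next describe the end of a path $\gamma$. Put $y:=e(\gamma)$. For $r\in\mathcal R$, take the last $r$-tick at which $\gamma$ is at distance at least $Lr$ from $y$. The initial segment ensures that this tick exists and has index at least $K$. Let $w_r=w_r(\gamma)$ be its mark. By the choice of the last tick,

$$Lr\le|y-p(w_r)|\le(L+1)r. \tag{3.4}$$

For the same reason, $\gamma$ stays within $(L+2)r$ of $y$ from time $\sigma(w_r)$ on, and within $(L+3)r$ of $y$ from time $\sigma^-(w_r)$ on.

Fix $t>0$. For $\rho\in\mathcal R\cap[t,1/16]$, call $\gamma$ *$\rho$-regular* if

$$\sum_{\substack{r\in\mathcal R,\ r\ge t\\ a(w_r)<\rho}}a(w_r)\le10^4\rho. \tag{3.5}$$

**Lemma 3.3.** *To each $\rho$-regular path $\gamma$ one can assign one of its marks $w=w_r(\gamma)$, with $r\ge16\rho$ and $a(w)\ge\rho$, so that the following holds. If the marks $w,w'$ assigned to $\gamma,\gamma'$ are both marks of both paths, then*

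$$\operatorname{dist}(e(\gamma'),\ell(w))\le C_1\rho\quad\text{or}\quad\operatorname{dist}(e(\gamma),\ell(w'))\le C_1\rho, \tag{3.6}$$

*where $C_1$ is an absolute constant.*

*Proof.* We use an elementary fact. Let $\ell$ be the line through two points $p,p^-$ at distance $r$, and let the line $\ell'$ pass within $\varepsilon$ of both. Suitably oriented unit normals of the two lines differ by at most $3\varepsilon/r$. Hence

$$|\operatorname{dist}(z,\ell)-\operatorname{dist}(z,\ell')|\le\varepsilon\big(1+3|z-p|/r\big)\quad\text{for all }z. \tag{3.7}$$

Let $r_*$ be the smallest $r\in\mathcal R$ with $r\ge16\rho$ and $a(w_r)\ge\rho$. It exists because $a(w_1)=1$. Assign $w:=w_{r_*}$ to $\gamma$. Let $b_r$ be the largest distance from $\ell(w_r)$ of a point of $\gamma([\sigma^-(w_r),|\gamma|])$. We claim that

$$b_{r_*}\le C\rho. \tag{3.8}$$

Clearly $b_{16\rho}\le C\rho$. Let $16\rho\le r<r_*$, so that $a(w_r)<\rho\le r/16$. On $I_{w_r}$, the path follows a monotone parametrization of its chord with error less than $r/16$. Each of the $K$ steps therefore advances along the chord by at least $7r/8$. So the window starts at a point whose distance from $y$ is at least

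$$7Kr/8-(L+1)r>2(L+3)r.$$

Consequently it starts before $\sigma^-(w_{2r})$. It ends after $\sigma(w_{2r})$, because $|p(w_{2r})-y|\ge2Lr>(L+2)r$.

Thus the arc $\gamma(I_{w_r})$ contains the two points defining $\ell(w_{2r})$. It has diameter at most $2Kr$ and lies within $a(w_r)$ of a line. By (3.7), it lies within $Ca(w_r)$ of $\ell(w_{2r})$. In particular, so do the two points defining $\ell(w_r)$. Applying (3.7) again, to the part of the path after this window, gives

$$b_{2r}\le b_r+Ca(w_r).$$

Summing these inequalities and using (3.5) proves (3.8).

Now let $w,w'$ be marks of both paths. By symmetry, assume $\sigma^-(w)\le\sigma^-(w')$. The two points defining $\ell(w')$ then lie on $\gamma([\sigma^-(w),|\gamma|])$, so they are within $C\rho$ of $\ell(w)$. By (3.8) and (3.4), $e(\gamma')$ is within $C\rho$ of $\ell(w')$ and within $(L+1)r(w')$ of $p(w')$. Now (3.7) gives the first alternative in (3.6). □

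We can now prove the main result. A *$t$-grid* is a translate of $t\mathbb Z^2$, and its *edges* are its pairs of points at distance $t$. Squares are parallel to the axes.

**Theorem 3.2.** *There are $c>0$ and a globally metrically regular mapping $T:\ell_2\rightrightarrows\mathbb R^2$ with closed graph that have the following property. For every square $Q$ there is $t_Q>0$ such that, for all $0<t<t_Q$, all $t$-grids, and all Borel probability measures $\mu_y$ on $T^{-1}(y)$, $y\in Q$,*

$$\frac1{\#\mathcal E}\sum_{\{y,y'\}\in\mathcal E}W_1(\mu_y,\mu_{y'})\ge c\,t\log\frac1t, \tag{3.9}$$

*where $\mathcal E$ is the set of grid edges in $Q$. In particular, no random selection of $T^{-1}$ has modulus $o(t\log(1/t))$ in expectation on any nonempty open set.*

*Proof.* **Step 1: the mapping.** Let $\operatorname{gph}T$ be the closure of the set of pairs $(\Phi(\gamma),e(\gamma))$ in $\ell_2(\mathcal W)\times\mathbb R^2$.

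Let $y\in T(x)$, $y'\in\mathbb R^2$ and $\varepsilon>0$. Choose $\gamma$ with $\Phi(\gamma)$ and $e(\gamma)$ within $\varepsilon$ of $x$ and $y$. Extend it successively by segments whose rational endpoints tend to $y'$, with total added length at most $|y-y'|+2\varepsilon$. By Lemma 3.2(a), the images under $\Phi$ converge to a point of $T^{-1}(y')$. Letting $\varepsilon\to0$ gives

$$\operatorname{dist}(x,T^{-1}(y'))\le\Lambda|y-y'|.$$

Thus $T$ is globally metrically regular.

**Step 2: reduction to random paths.** If $\hat y$ is rational and $|y-\hat y|\le\varepsilon$, every $x\in T^{-1}(y)$ is within $(2\Lambda+1)\varepsilon$ of some $\Phi(\gamma)$ with $e(\gamma)=\hat y$. Taking the first such path in a fixed enumeration is a Borel operation. We may therefore approximate the grid by a rational one and let $\varepsilon\to0$ at the end.

It suffices to treat the following setting. Let $s$ be the side of $Q$, and take an $n\times n$ rational grid of spacing $t$ with $n\ge s/(2t)$. Each vertex $y$ carries a law $\nu_y$ on the paths ending at $y$. Each edge $f$ carries a coupling $(\gamma,\gamma')$ of the laws at its ends. With $\Delta_f:=\|\Phi(\gamma)-\Phi(\gamma')\|$, we must show that

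$$\sum_f\mathbb E\Delta_f\ge cn^2t\log(1/t). \tag{3.10}$$

**Step 3: choice of scales.** Put $N:=\#(\mathcal R\cap[t,1])$. For a fixed path, divide the left side of (3.5) by $\rho$ and sum over $\rho$. Each level $r$ contributes at most $2$. Hence the path fails to be $\rho$-regular for at most $2N/10^4$ values of $\rho$.

Let $p_\rho$ be the $\nu_y$-probability of this failure, averaged over the vertices. Then $p_\rho>1/100$ for at most $N/50$ values of $\rho$. Put $D:=100(3C_1+1)$. For $t$ small enough in terms of $s$, at least $N/3$ values $\rho\in\mathcal R$ satisfy

$$t\le\rho\le\min\{1/16,\ s/(4D)\},\qquad p_\rho\le1/100. \tag{3.11}$$

We will show that for each of them

$$\sum_f\mathbb P(\Delta_f\ge\rho)\ge cn^2t/\rho. \tag{3.12}$$

This implies (3.10), because $\Delta_f\ge\frac12\sum_{\rho\in\mathcal R}\rho\,\mathbf 1_{\{\Delta_f\ge\rho\}}$.

**Step 4: one scale.** Fix $\rho$ as in (3.11), and put $b:=\lceil D\rho/t\rceil\le n$. Cover at least a quarter of the vertices by disjoint $b\times b$ blocks. Choose a block uniformly, and then two independent uniform vertices $y,y'$ in it.

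Join $y$ to $y'$ by a fixed monotone chain of grid edges whose vertices lie within $t$ of the segment $[y,y']$. Glue the given couplings along this chain as a Markov chain. This produces a random path at each vertex of the chain; call the first and last ones $\gamma$ and $\gamma'$. Given $(y,y')$, their laws are $\nu_y$ and $\nu_{y'}$. Therefore, given $(y,\gamma)$, the point $y'$ is still uniform in the block. The same holds with the roles exchanged.

We need two counting estimates. Counting by rows or by columns shows that a strip of half-width $u$ contains a fraction at most

$$(3u/t+1)/b \tag{3.13}$$

of a block. Next, if $[y,y']$ passes within $\varepsilon$ of a point $p\ne y$, then $y'$ is within $\sqrt2\,bt\varepsilon/|p-y|$ of the line through $y$ and $p$. So, for fixed $y$ and $p$, this event has probability at most

$$5\varepsilon/|p-y|+1/b. \tag{3.14}$$

When $\gamma$ and $\gamma'$ are $\rho$-regular, let $w$ and $w'$ be the marks assigned by Lemma 3.3. Consider three events.

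1. One of $\gamma,\gamma'$ is not $\rho$-regular. This has probability at most $8p_\rho\le0.08$.

2. Both are regular and (3.6) holds. By (3.13) and the choice of $D$, this has probability at most $0.02$.

3. Both are regular, and a vertex of the chain is within $r(w)$ of $p(w)$ or within $r(w')$ of $p(w')$. Both levels are at least $t$. By (3.4) and (3.14), this has probability at most $2(10/L+1/b)\le0.04$.

With probability at least $1/2$, none of these events occurs. In that case Lemma 3.3 shows that $w$ is not a mark of $\gamma'$, or that $w'$ is not a mark of $\gamma$. So on some edge of the chain, one of these marks belongs to the path at one end but not to the path at the other. Since the third event fails, Lemma 3.2(b) gives $\Delta_f\ge\rho$ on this edge.

Finally, apply (3.14) with $\varepsilon=t$ and average over $y$. This shows that a given edge of the chosen block lies on the chain with probability at most $C/b$. There are at least $n^2/(4b^2)$ blocks. Given $(y,y')$, each edge of the chain has its prescribed coupling. Hence

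$$\frac12\le\frac{4b^2}{n^2}\cdot\frac Cb\sum_f\mathbb P(\Delta_f\ge\rho).$$

Since $b\le2D\rho/t$, this proves (3.12) and the theorem. □

For a Borel selection $x(\cdot)$ of this $T^{-1}$, averaging (3.9) over translates of the grid gives, for small $t$,

$$\sum_{i=1}^2\int_{Q\cap(Q-te_i)}\|x(y+te_i)-x(y)\|\,dy\ge c|Q|\,t\log\frac1t, \tag{3.15}$$

where $e_1,e_2$ is the standard basis. Thus no selection has bounded variation on any square.

### 3.3 Single-valued equations

The next lemma transfers lower bounds from inclusions to equations. It is related to Csörnyei's example [17] of a Lipschitz quotient map that collapses a plane.

**Lemma 3.4.** *Let $X$ be a Hilbert space, and let $T:X\rightrightarrows\mathbb R^2$ be globally metrically regular with nonempty closed graph. There is a Lipschitz, globally metrically regular map $f:X\times\mathbb R^2\times\mathbb R\times\mathbb R^8\to\mathbb R^2\times\mathbb R^4$ such that*

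$$f^{-1}(y,0)=T^{-1}(y)\times\{y\}\times\{0\}\times\mathbb R^8.$$

*Proof.* Call a map $F$ between metric spaces a *quotient* if it is Lipschitz and, for some $C$, every value $v$ can be reached from every point $u$ by moving at most $C\operatorname{dist}(F(u),v)$. Compositions of quotients are quotients. We identify $\mathbb R^4$ with the quaternions and $S^3$ with the unit quaternions.

Map $[0,1]^4$ onto a closed hemisphere of $S^4$ by a bi-Lipschitz homeomorphism. Extend it to $Z:\mathbb R^4\to S^4$ by reflecting in the faces of the cubes and in the equator. This is a quotient: to reach the other hemisphere, move to the equator and continue in an adjacent cube. On the torus $\mathbb R^4/2\mathbb Z^4$ it has degree $\pm8$.

The map $v\mapsto v\mathbf i\bar v/|v|$, extended by $0$, is a norm-preserving quotient from $\mathbb R^4$ to $\mathbb R^3$. Indeed, one lifts a rotation by left multiplication and then rescales. Its product with the identity of $\mathbb R$ restricts to a quotient $S^4\to S^3$. Composing with $Z$ gives a periodic quotient $P:\mathbb R^4\to S^3$.

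By Hopf's degree theorem, $Z$ factors up to homotopy through a map $S^4\to S^4$ of even degree. Since $\pi_4(S^3)=\mathbb Z/2$ [22], $P$ is null-homotopic on the torus. Approximation and radial projection give a periodic Lipschitz homotopy $(P_s)_{0\le s\le1}$ with $P_0\equiv1$ and $P_1=P$.

Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $z=(z_1,z_2)\in\mathbb R^4\times\mathbb R^4$ and $h>0$, put

$$H(z,h):=h\prod_{j\text{ even}}P_{\chi(\log_2h-j)}(2^{-j}z_1)\prod_{j\text{ odd}}P_{\chi(\log_2h-j)}(2^{-j}z_2),$$

and put $H(z,0):=0$. Each product has at most one factor different from $1$, and that factor has local Lipschitz constant at most $C/h$. Hence $H$ is Lipschitz, and $|H(z,h)|=h$.

For each $h>0$, one factor equals $P(2^{-j}z_i)$ with $|\log_2h-j|\le\frac12$, and the other product does not involve $z_i$. Thus $H(\cdot,h)$ is a quotient onto the sphere of radius $h$, with constants independent of $h$.

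Define

$$h(x,y,\tau):=\operatorname{dist}(x,T^{-1}(y))+|\tau|,\qquad f(x,y,\tau,z):=\big(y,H(z,h(x,y,\tau))\big).$$

Global metric regularity makes $h$, and hence $f$, Lipschitz. The formula for $f^{-1}(y,0)$ is immediate.

With $y$ fixed, we can change $h$ to any $h'\ge0$ by moving $(x,\tau)$ at most $2|h-h'|$. To increase it, increase $|\tau|$. To decrease it, first decrease $|\tau|$ and then move $x$ towards an almost nearest point of $T^{-1}(y)$.

To reach a target $(y',\xi)$, first replace $y$ by $y'$, then change $h$ to $|\xi|$, and finally adjust $z$. Each move is bounded by a constant times the initial residual. So $f$ is globally metrically regular. □

Apply the lemma to the mapping of Theorem 3.2. Projection onto $X$ does not increase $W_1$, so we obtain the following.

**Corollary 3.1.** *There are $c>0$ and a Lipschitz, globally metrically regular $f:\ell_2\to\mathbb R^6$ with the following property. For any Borel probability measures $\mu_v$ on $f^{-1}(v)$, given for $v$ in a neighborhood of $0$, and all sufficiently small $t$,*

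$$\sup_{|v-v'|=t}W_1(\mu_v,\mu_{v'})\ge c\,t\log\frac1t.$$

The parameters used here lie in a plane of $\mathbb R^6$. In contrast with (3.15), a Lipschitz equation on Hilbert space cannot force the logarithm on average.

**Theorem 3.3.** *Let $X$ be a Hilbert space. Let $f:X\to\mathbb R^m$ be Lipschitz near $\bar x$ and metrically regular at $(\bar x,f(\bar x))$ with constant $\kappa$. On every sufficiently small cube $Q_0$ centered at $f(\bar x)$ there is a measurable right inverse $s$ of $f$ such that*

$$\sup_{Q_0}\|s-\bar x\|\le C\operatorname{diam}Q_0,\qquad\int_{Q_0\cap(Q_0-h)}\|s(y+h)-s(y)\|\,dy\le C|Q_0||h|$$

*for all $h\in\mathbb R^m$. The constant $C$ depends only on $m$, $\kappa$ and the Lipschitz constant of $f$.*

*Proof.* Write $l(Q)$ for the side of a cube $Q$. Suppose that $f(x)$ is the center of $Q$. We first find a compact set $E_Q\subseteq Q$ and a $C$-Lipschitz map $s_Q:Q\to X$ such that

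$$|E_Q|\ge c|Q|,\qquad f\circ s_Q=\mathrm{id}\text{ on }E_Q,\qquad\|s_Q-x\|\le Cl(Q). \tag{3.16}$$

A ball of radius $cl(Q)$ about $x$ is mapped into $Q$. By Lemma 2.3, it contains a ball $\mathbb B_r(x_1)$ with $r\ge c'l(Q)$ on which $f$ is within $r/(8\kappa)$ of an affine map $A$.

Metric regularity gives $f(\mathbb B_r(x_1))\supseteq\mathbb B_{r/(2\kappa)}(f(x_1))$. Hence the linear part $A_0$ satisfies $\|A_0^*e\|\ge1/(4\kappa)$ for all unit vectors $e$. It therefore has a linear right inverse $U$ with $\|U\|\le4\kappa$.

On $\mathbb B_{r/(4\kappa)}(0)\subset\mathbb R^m$, the map $F(v):=f(x_1+Uv)$ is within $r/(8\kappa)$ of a translation. By Brouwer's theorem, its image contains a ball of radius $r/(8\kappa)$. After rescaling, Lemma 2.4 gives a compact set $E_Q$ with $|E_Q|\ge c|Q|$ on which $F$ has a $C$-Lipschitz right inverse $G$. Extending $G$ coordinatewise to $Q$ and putting $s_Q:=x_1+UG$ proves (3.16).

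Start with $Q_0$ and $\bar x$. The *children* of a cube $Q$ are its maximal closed dyadic subcubes that miss $E_Q$. They cover $Q\setminus E_Q$. The dyadic parent of a child $Q'$ meets $E_Q$, so $|f(s_Q(y))-y|\le Cl(Q')$ on $Q'$. By metric regularity, the center of $Q'$ has a preimage within $Cl(Q')$ of the values of $s_Q$ on $Q'$. Applying (3.16) at that preimage gives

$$\|s_{Q'}-s_Q\|\le Cl(Q')\quad\text{on }Q'.$$

Continue recursively. Sides at least halve in each generation, so all points used lie within $Cl(Q_0)$ of $\bar x$, where the hypotheses hold.

The cubes of generation $k$ have total measure at most $(1-c)^k|Q_0|$. Define

$$s:=s_{Q_0}+\sum_{Q'\text{ child of }Q}\mathbf 1_{Q'}(s_{Q'}-s_Q),$$

where the sum runs over all generations. Almost every $y$ belongs to only finitely many of the cubes, and lies in $E_Q$ for the last one. Then $s(y)=s_Q(y)$ and $f(s(y))=y$. On the remaining null set, choose any preimage within $Cl(Q_0)$ of $\bar x$.

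Each summand is $C$-Lipschitz on $Q'$ and bounded by $Cl(Q')$. Translation by $h$ therefore changes it by at most $C|Q'||h|$ in $L^1$. Summing over the generations completes the proof. □

## 4 A Finite-Dimensional Example

Lipschitz stability also fails in finite dimensions. The example uses iterated branched double covers, a device used by Schioppa [20] to construct unrectifiable currents.

**Example 4.1.** *There is a globally metrically regular $T:\mathbb R^4\rightrightarrows\mathbb R^2$ with closed graph such that no random selection of $T^{-1}$ on a nonempty open subset of $(0,1)^2$ satisfies $\mathbb E|x(y)-x(y')|\le C|y-y'|$ with a finite $C$.*

Consider the two-valued function

$$\psi(ue^{i\varphi}):=\pm\max\{0,\min\{u,1-u\}\}\,e^{i\varphi/2}.$$

Its local branches have derivatives of norm at most $1$.

We construct finite-valued maps $S_k:\mathbb R^2\rightrightarrows\mathbb R^4$, starting from $S_0\equiv\{0\}$. Off finitely many circles and points, each $S_k$ is locally a union of disjoint smooth branches.

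Given $S_{k-1}$, choose finitely many disjoint closed discs of a common radius $r_k$ that avoid its exceptional set. Arrange that each dyadic square of side $2^{-k}$ in $[0,1]^2$ contains discs covering at least half of it. Put $\alpha_k:=r_k/k$. We take $r_k$ so small that $\alpha_k\le\alpha_{k-1}/100$ for $k\ge2$, and that on each disc:

- distinct branches are more than $2r_k$ apart;
- every branch $s$ satisfies $\|Ds-Ds(z)\|\le1/k$, where $z$ is the center.

On such a disc, replace each branch $s$ by

$$s(y)+\alpha_kU\psi\big((y-z)/r_k\big),$$

where $U:\mathbb C\to\mathbb R^4$ is a real linear isometry with range orthogonal to that of $Ds(z)$. This defines $S_k$.

The squared norms of the derivatives increase by at most $3/k^2$. Hence every $S_k$ is 3-Lipschitz in the Hausdorff metric. The $S_k$ converge uniformly to a compact-valued 3-Lipschitz map $S$, which is within $\alpha_k/100$ of $S_k$. Then $T:=S^{-1}$ has closed graph and is globally metrically regular.

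Consider a disc of stage $k$, a sufficiently fine $t$-grid, and any selection of $S$. The annulus $r_k/4\le|y-z|\le3r_k/4$ contains at least $cr_k/t$ disjoint square grid loops around $z$. In this annulus, distinct points of $S_k(y)$ are at least $\alpha_k/2$ apart.

Suppose that all increments of the selection along one loop were smaller than $\alpha_k/10$. The nearest points of $S_k$ would then follow a single branch around the loop. This is impossible, because a branch of $\psi$ changes sign after one turn.

Fix a dyadic square $Q\subseteq[0,1]^2$ of side $2^{-j}$, $j\ge1$, and an integer $n\ge j$. For all sufficiently small $t$ and all $j\le k\le n$, at least $c|Q|/(tr_k)$ edges in $Q$ thus have increment at least $\alpha_k/10$. Since the $\alpha_k$ decrease geometrically, the mean increment over the edges in $Q$ is at least

$$ct\sum_{k=j}^n\frac{\alpha_k}{r_k}=ct\sum_{k=j}^n\frac1k.$$

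The threshold on $t$ does not depend on the selection. Taking expectations and letting $n\to\infty$ proves the claim. By Lemma 3.4, Lipschitz stability in expectation also fails for a single-valued Lipschitz metrically regular map from $\mathbb R^{15}$ to $\mathbb R^6$.

## 5 Concluding Remarks

For finite-dimensional parameters, the best stability that metric regularity alone guarantees is of order $t\log(1/t)$ in expectation. Algorithm 1 attains this order locally in every Banach space $X$ while keeping linear convergence, and no method improves it for $X=\ell_2$ and $Y=\mathbb R^2$. This settles, for that class, the question of stability of the computed solution that the uniform convergence results of [1][4] leave open. On Hilbert spaces, averaging over the parameter separates Lipschitz equations, which have local right inverses of bounded variation, from inclusions, which may have none.

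The sharp lower bound uses an infinite-dimensional space $X$. For a fixed finite dimension we have shown only that Lipschitz stability in expectation can fail, and the exact order remains open. We also make no claim that the factor $c_Y$ is optimal.
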